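\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\eps}{\varepsilon}
\title{On the switching sets of time-optimal controls for the heat equation and the limits of their space-time finite element approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract.} {\small We study time-optimal control of the heat equation into an $L^2$-ball under mixed pointwise constraints, on a convex $C^2$ domain or a box in two or three dimensions. Let $\mathcal P(t)$ be the area of the switching surface of the optimal control when the time $t$ remains. We prove that $t\mathcal P(t)^2$ is integrable up to $t=0$. This holds in every interior subdomain, and up to the boundary in a box. Conversely, $t\mathcal P(t)^2$ can exceed any given nonincreasing integrable function for all small $t$, so optimal controls need not have bounded variation. On the same sets, we find the sharp worst-case order of best $L^q$-approximation by controls that are piecewise constant in time and continuous piecewise linear in space on quasi-uniform meshes. It is $(\tau^{1/2}+h|\log h|^{1/2})^{1/q}$. Hence the control error estimate of Khanh and Kien cannot be freed from its second-order hypothesis, which is never satisfied. Their estimate for the optimal time can be: under the linearized Slater condition it improves to $|\log\tau|(\tau+h^2)$.}

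\section{Introduction}

Let $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, be a bounded convex $C^2$ domain or a rectangular box, and let $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2(\Omega)$. Fix $a<b$, $\alpha\ge0$ and $\lambda>0$. For $y_0,y_\Omega\in H_0^1(\Omega)$, problem $(P)$ asks for the least $T>0$ for which there are $y$ and $w$ with
\begin{gather*}
\partial_ty-\Delta y=w\ \text{ in }\Omega\times(0,T),\qquad y|_{\partial\Omega}=0,\qquad y(0)=y_0,\\
\|y(T)-y_\Omega\|\le\lambda,\qquad a\le w+\alpha y\le b .
\end{gather*}
Put $A=-\Delta+\alpha$ with Dirichlet conditions, $Q_1=\Omega\times(0,1)$ and $\mathcal U=\{v\in L^\infty(Q_1):a\le v\le b\}$. In terms of $v(x,s)=(w+\alpha y)(x,Ts)$, the final state is
\[
Y(T,v)=e^{-TA}y_0+T\int_0^1e^{-T(1-s)A}v(s)\,ds ,
\]
and the problem becomes
\[
(P'')\qquad \text{minimize } T>0\quad\text{subject to}\quad v\in\mathcal U,\quad H(T,v):=\tfrac12\|Y(T,v)-y_\Omega\|^2-\tfrac12\lambda^2\le0 .
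\]
Throughout, optimal means globally optimal.

Khanh and Kien \cite{KK} discretize $(P'')$ with time step $\tau$ and mesh size $h$. Their states and controls are piecewise constant in time and continuous piecewise linear in space. Under a second-order sufficient condition, their Theorem 3.1 states, for $\sigma=(\tau,h)$ and $2\le q<\infty$, that
\begin{equation}\label{KK}
|\bar T_\sigma-T_*|+\|\bar v_\sigma-v_*\|_{L^q(Q_1)}^q\le C\big(\tau+h+|\log\tau|(\tau+h^2)\big).
\end{equation}
The term $\tau+h$ is the interpolation error of $v_*$, which is taken to lie in $H^1(Q_1)$. Earlier, Bonifacius, Pieper and Vexler \cite{BPV} obtained, up to logarithms, the order $\tau+h^2$ for the optimal time with variational discretization. For cellwise constant controls they obtained $\tau+h^{3/2}$ under a condition on the switching set. Their rates for the control need a measure condition on the adjoint state.

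The second-order condition of \cite{KK} is never satisfied, and $v_*\in H^1(Q_1)$ only if $v_*$ is constant (Remark \ref{void}). We therefore ask how regular $v_*$ really is, and what remains of \eqref{KK} without that condition. Call an open set $\omega\ne\emptyset$ \emph{admissible} if $\overline\omega\subset\Omega$, or if $\omega=\Omega$ is a box. We obtain the following answers.
\begin{itemize}
\item Let $\mathcal P(t)$ be the area of the switching surface in an admissible $\omega$ at time $T_*-t$. Let $\mathcal N(t)$ be the number of switchings before that time, integrated over $\omega$. Then
\[
\int_0^{T_*}\big(t\mathcal P(t)^2+\mathcal N(t)\big)\,dt<\infty .
\]
For suitable data, both terms exceed any given nonincreasing integrable function for all small $t$ (Theorem \ref{nodal} and Lemma \ref{opt}).
\item On quasi-uniform meshes, the $q$-th power of the $L^q(\omega\times(0,1))$-distance from $v_*$ to the discrete controls is $o(\tau^{1/2}+h|\log h|^{1/2})$. No better rate holds for all data (Theorem \ref{main}). For one fixed problem, every choice of discrete controls violates \eqref{KK} (Example \ref{ex}).
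\item Under the linearized Slater condition, $|\bar T_\sigma-T_*|\le C|\log\tau|(\tau+h^2)$, with no assumption on the switching set (Theorem \ref{time}). Up to the logarithm, this is the order observed numerically in \cite{KK}.
\end{itemize}
Our lower bounds apply to every method that uses these discrete controls. The matching upper bound concerns best approximation, and we do not claim that the discrete minimizers attain it. We also leave open whether the first two upper bounds hold up to a curved boundary.

The first result is a statement about nodal sets of the heat equation near the initial time. At a fixed positive time these sets have locally finite measure, by work of Lin \cite{Lin} and, for general coefficients, of Huang and Jiang \cite{HJ}. On the line, the heat flow of a compactly supported positive measure has $O(1/t)$ critical points \cite{DYPS}, and this order is attained if the measure may depend on $t$ \cite{KaKr}. A bound of order $1/t$ just fails to make $t\mathcal P^2$ integrable, so different times have to be compared. We count zeros by complexification, as in \cite{DF,Lin}. We compare times by combining complex Galilean shifts with the half-circle means of Phragm\'en--Lindel\"of theory \cite{Ahl}. The bound for $\mathcal N$ is the classical Blaschke condition. Christof \cite{Chr} constructed an optimal boundary control with infinitely many switchings in one dimension. As there, we build the adjoint state first and define the target from it.

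Section 2 treats the continuous problem and proves both halves of the nodal set theorem. Section 3 contains the error estimates and the example.

\section{Results for the continuous problem}

\subsection{Optimality conditions}

We keep the labels of \cite{KK} for the following assumptions.
\begin{itemize}
\item[$(H1)$] $y_0\in H_0^1(\Omega)\cap W^{2-2/r,r}(\Omega)$ for some $r\in(1+N/2,N+2)$.
\item[$(H2)$] $\|y_0-y_\Omega\|>\lambda$.
\item[$(H3)$] $\partial_TH(T_*,v_*)<0$ at the optimal solution (linearized Slater condition).
\end{itemize}
For real $g\in L^2(\Omega)\setminus\{0\}$, let $p(\cdot,t)=e^{t\Delta}g$ be the Dirichlet heat flow. For $t>0$, the function $p(\cdot,t)$ is real analytic and not identically zero. From now on $t$ denotes the remaining time.

\begin{lemma}\label{opt}
$(i)$ If $(T_*,v_*)$ is optimal and $g=y_\Omega-Y(T_*,v_*)$, then $\|g\|=\lambda$ and
\begin{equation}\label{bb}
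v_*(x,s)=\tfrac{a+b}2+\tfrac{b-a}2\sign p\big(x,T_*(1-s)\big)\quad\text{a.e. in }Q_1 .
\end{equation}
The optimal solution is unique.

$(ii)$ Let $T_*>0$ and $g\in C_c^\infty(\Omega)\setminus\{0\}$, and define $v_*$ by \eqref{bb}. Then there are $y_0,y_\Omega\in H_0^1(\Omega)\cap C^1(\overline\Omega)$ for which $(T_*,v_*)$ is optimal and $(H1)$--$(H3)$ hold.
\end{lemma}
\begin{proof}
$(i)$ Since $H$ is continuous in $T$, no $v\in\mathcal U$ has $H(T_*,v)<0$. Hence $\|g\|=\lambda$ and $v_*$ minimizes $H(T_*,\cdot)$ on $\mathcal U$. The variational inequality $(g,Y(T_*,v)-Y(T_*,v_*))\le0$ gives \eqref{bb}, because $e^{-tA}g=e^{-\alpha t}p(\cdot,t)$ and $p\neq0$ a.e. The mean of two optimal controls is optimal, hence bang-bang, so they coincide.

$(ii)$ Normalize $\|g\|=\lambda$, and put $y_0=A^{-1}\frac{a+b}2$ and $y_\Omega=Y(T_*,v_*)+g$. Elliptic and parabolic $L^r$-regularity for all finite $r$ gives $(H1)$ and $y_0,y_\Omega\in H_0^1(\Omega)\cap C^1(\overline\Omega)$. For $T\ge0$ and $v\in\mathcal U$,
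\[
(Y(T,v)-y_0,g)\le\Sigma(T):=\frac{b-a}2\int_0^Te^{-\alpha t}\|p(\cdot,t)\|_{L^1(\Omega)}\,dt,
\]
with equality at $(T_*,v_*)$. For $T<T_*$ it follows that $(y_\Omega-Y(T,v),g)\ge\lambda^2+\Sigma(T_*)-\Sigma(T)>\lambda^2$. This proves optimality and $(H2)$. The equality at $T_*$ also gives $\partial_TH(T_*,v_*)=-(g,\partial_TY(T_*,v_*))=-\Sigma'(T_*)<0$.
\end{proof}

\begin{remark}\label{void}
By \eqref{bb}, the regularity $v_*\in H^1(Q_1)$ asserted in \cite[Proposition 2.4]{KK} holds only for constant $v_*$. Next consider the second-order condition of \cite[Theorem 2.1]{KK} in directions that leave $T$ fixed. For constants $\mu,\gamma>0$ it requires
\[
\mu\Big\|T_*\int_0^1e^{-T_*(1-s)A}v(s)\,ds\Big\|^2\ge\gamma\|v\|_{L^2(Q_1)}^2
\]
whenever $v\ge0$ on $\{v_*=a\}$ and $v\le0$ on $\{v_*=b\}$. For $v=(\frac{a+b}2-v_*)\mathbf 1_{\{s<\delta\}}$, the left side is at most $\mu T_*^2\delta\|v\|^2_{L^2(Q_1)}$. So the condition always fails. The lack of $L^2$-coercivity is a familiar feature of bang-bang problems, see \cite{Cas}.
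\end{remark}

\subsection{Nodal sets of the adjoint state}

Fix $T>0$ and an admissible $\omega$. For $0<t<T$ let
\[
\mathcal A(t)=\mathcal H^{N-1}\{x\in\omega:p(x,t)=0\},\qquad
\mathcal N(t)=\int_\omega\#\{\text{sign changes of }p(x,\cdot)\text{ in }(t,T)\}\,dx .
\]
Let $\mathcal P(t)\le\mathcal A(t)$ be the perimeter of $\{p(\cdot,t)>0\}$ in $\omega$. For $T=T_*$, formula \eqref{bb} shows that $\mathcal P$ and $\mathcal N$ are the quantities of the introduction.

\begin{theorem}\label{nodal}
Let $\omega$ be admissible and $T>0$.

$(i)$ For every $g\in L^2(\Omega)\setminus\{0\}$,
\[
\int_0^T\big(t\mathcal A(t)^2+\mathcal N(t)\big)\,dt<\infty .
\]

$(ii)$ For every nonincreasing integrable $\rho:(0,T)\to(0,\infty)$ there is $g\in C_c^\infty(\omega)$ such that $t\mathcal P(t)^2\ge\rho(t)$ and $\mathcal N(t)\ge\rho(t)$ for all small $t$.
\end{theorem}

The proof works for any bounded domain and any $N\ge2$. The dilation $(x,t)\mapsto(\ell x,\ell^2t)$ preserves the heat equation and changes our quantities by constant factors. We use it freely. Let $\Gamma_t$ be the heat kernel of $\mathbb R^N$ and $\mathbb C_+=\{\Re t>0\}$. Part $(i)$ needs three lemmas.

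\begin{lemma}\label{ext}
If $\Omega$ contains the ball $\{|x|\le25\}$, then $p$ extends holomorphically to the set $\{z\in\mathbb C^N:|\Re z|<7,\ |\Im z|<7\}\times\mathbb C_+$, and
\begin{equation}\label{growth}
\int_{|x|<7}|p(x+i\eta,t)|\,dx\le C\|g\|\exp\frac{|\eta|^2}{4\Re t}.
\end{equation}
\end{lemma}
\begin{proof}
Take $\psi\in C_c^\infty(\{|x|<25\})$ equal to $1$ for $|x|\le21$. Put $r_0=\Re t$ and $u(r)=e^{(r+i\Im t)\Delta}g$, so that $\|u(r)\|\le e^{-cr}\|g\|$ for $r\ge0$. Duhamel's formula gives
\[
\psi\,p(\cdot,t)=\Gamma_{r_0}*(\psi u(0))+\int_0^{r_0}\Gamma_{r_0-r}*\big(u(r)\Delta\psi-2\operatorname{div}(u(r)\nabla\psi)\big)\,dr .
\]
We have $|\Gamma_r(x+i\eta)|=e^{|\eta|^2/4r}\Gamma_r(x)$. Thus the first term is entire in $z$ and satisfies \eqref{growth} by Young's inequality. The second term involves $\Gamma_r$ and $\nabla\Gamma_r$ only for $14\le|x|\le32$ and $|\eta|<7$. There they are bounded uniformly in $r$, so this term is holomorphic in $z$ and bounded by $C\|g\|$. The extension is continuous in $(z,t)$ and is holomorphic in $t$ for real $z$. By Morera's theorem and the identity theorem, it is holomorphic in $t$ for all $z$.
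\end{proof}

We recall a standard consequence of the Riesz decomposition and Harnack's inequality (see \cite{Ran} for both).
\begin{itemize}
\item[(W)] Let $G\ge0$ be superharmonic in a plane domain $D$, and let $D_0\subset D$ be compact. Then the Riesz mass of $D_0$, the norm $\|G\|_{L^1(D_0)}$, and the $L^2$-norm of $G$ on any segment in $D_0$ are at most $C(D,D_0)\inf_{D_0}G$.
\end{itemize}
The last bound holds because the logarithm is locally square integrable on lines.

Write $x=(x_1,x')$ and let $B'$ be the unit ball of $\mathbb R^{N-1}$. Fix $\chi\in C_c^\infty(-1,1)$ with $\chi\ge0$ and $\chi>0$ on $[-\frac12,\frac12]$. Normalize it so that $d\nu=\chi(x_1)\mathbf 1_{B'}(x')\,dx$ is a probability measure.

\begin{lemma}\label{jensen}
Let $f\not\equiv0$ be holomorphic in $|z|<6$. Put
\[
J(w)=\int_{\mathbb R}\chi(\xi)\log|f(\xi+w)|\,d\xi,\qquad m=\iint_{|z|<6}\log^+|f|+\int_{\mathbb R}\chi\log^-|f| .
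\]
Then for $|w|<1$,
\[
\Big|J(w)+J(-w)-2J(0)-2\pi\sum_{f(z)=0}\chi(\Re z)\big(|\Im w|-|\Im z|\big)_+\Big|\le Cm|w|^2 ,
\]
where zeros are counted with multiplicity and $C$ depends only on $\chi$.
\end{lemma}
\begin{proof}
The sub-mean inequality gives $\log|f|\le C_0m$ in $|z|<5$. The infimum of $C_0m-\log|f|$ over $[-1,1]$ is at most $Cm$. By (W), $f$ has at most $Cm$ zeros $z_n$ in $|z|\le4$, and $\log|f|$ has $L^1$-norm at most $Cm$ there. The harmonic function $\log|f|-\sum_n\log|z-z_n|$ therefore has second derivatives bounded by $Cm$ in $|z|\le2$. It contributes $O(m|w|^2)$.

A zero $z_n=\xi_n+i\eta_n$ contributes $L(z_n+w)+L(z_n-w)-2L(z_n)$, where $L(z)=\int\chi(\xi)\log|z-\xi|\,d\xi$. The function $L(\xi+i\eta)-\pi|\eta|\chi(\xi)$ has the locally Lipschitz Laplacian $-\pi|\eta|\chi''(\xi)$. It is thus of class $C^2$, and its second difference is $O(|w|^2)$. With $w=w_1+iw_2$, the second difference of $|\eta|\chi(\xi)$ at $z_n$ is
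\[
2\chi(\xi_n)(|w_2|-|\eta_n|)_++w_1\chi'(\xi_n)\big(|\eta_n+w_2|-|\eta_n-w_2|\big)+O(w_1^2).
\]
The middle term is also $O(|w|^2)$. Summing over $n$ proves the lemma.
\end{proof}

For $f\ge0$ on the half-circle $\{|t|=r\}\cap\mathbb C_+$, define
\[
[f]_r=r\int_{-\pi/2}^{\pi/2}f(re^{i\theta})\cos\theta\,d\theta .
\]
For $8r\le R\le\infty$, let $W_{r,R}f$ be the Poisson integral in $\{r<|t|<R\}\cap\mathbb C_+$ with data $f$ on this half-circle and $0$ on the rest of the boundary.

\begin{lemma}\label{poisson}
Let $f\ge0$ and $[f]_r<\infty$. Then
\begin{gather}
(1-\varrho^2/R^2)[f]_r\le[W_{r,R}f]_\varrho\le[f]_r\qquad(r<\varrho<R),\label{W1}\\
W_{r,R}f(t)\le\frac Cr[f]_r,\qquad (W_{r,\infty}-W_{r,R})f(t)\le\frac{Cr}{R^2}[f]_r\qquad(2r\le t\le4r).\label{W2}
\end{gather}
If $V\ge0$ is superharmonic in $\{|t|<R\}\cap\mathbb C_+$ and $V\not\equiv\infty$, then $[V]_r<\infty$ and $V\ge W_{r,R}V$.
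\end{lemma}
\begin{proof}
Let $f_n$ be the coefficients of $f$ in the basis $\sin n(\theta+\frac\pi2)$. Then
\[
W_{r,R}f(\varrho e^{i\theta})=\sum_{n\ge1}f_n\,\frac{(r/\varrho)^n-(r\varrho/R^2)^n}{1-(r/R)^{2n}}\,\sin n(\theta+\tfrac\pi2).
\]
The fraction lies between $(r/\varrho)^n-(r\varrho/R^2)^n$ and $(r/\varrho)^n$. Since $f\ge0$, we have $|f_n|\le nf_1=2n[f]_r/(\pi r)$. This gives \eqref{W1} and \eqref{W2}. For the last claim, approximate $V$ from below on the open half-circle by continuous functions of compact support, and apply the minimum principle.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nodal}$(i)$]
If $\omega=\Omega$ is a box, odd reflection extends $p$ to a Dirichlet solution in a box containing $\overline\Omega$ in its interior. By compactness, translation and dilation, we may therefore assume that $\omega=\{|x|<\frac12\}$ and that Lemma \ref{ext} applies. Constants may depend on $g$ and $T$. For $|w|<1$ and $t\in\mathbb C_+$ put
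\[
F(w,t)=\int\log|p(x_1+w,x',t)|\,d\nu(x).
\]
This function is plurisubharmonic. It is finite, because the logarithm of the modulus of a nonzero analytic function is locally integrable. Multiply $g$ by a small constant. Then Jensen's inequality and \eqref{growth} give $F(w,t)\le(\Im w)^2/(4\Re t)$. Hence
\[
U(t)=-F(0,t),\qquad V_R(t)=\frac{\Re t}{2R^2}-F\Big(\frac{it}R,t\Big)-F\Big(-\frac{it}R,t\Big)
\]
are nonnegative and superharmonic, in $\mathbb C_+$ and in $\{|t|<R\}\cap\mathbb C_+$ respectively.

\emph{Step 1: zeros in time.} The Riesz measure of $U$ is the $\nu$-average of the counting measures of the zeros $\zeta$ of $p(x,\cdot)$. Since $U$ dominates its Green potential,
\[
U(2T)\ge\int\sum_\zeta\log\Big|\frac{2T+\bar\zeta}{2T-\zeta}\Big|\,d\nu\ge\frac1T\int\sum_{\zeta\in(0,T)}\zeta\,d\nu\ge c\int_0^T\mathcal N(t)\,dt .
\]

\emph{Step 2: zeros in space.} For $0\le\eta<1$ let
\[
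n(\eta,t)=2\pi\int_{B'}\ \sum_{p(z,x',t)=0}\chi(\Re z)(\eta-|\Im z|)_+\,dx' .
\]
For real $t$, let $Z(t)=\int_{B'}\#\{x_1\in(-\frac12,\frac12):p(x_1,x',t)=0\}\,dx'$. Then
\begin{equation}\label{conv}
n(\eta/2,t)\le\tfrac12n(\eta,t)\quad(t\in\mathbb C_+),\qquad n(\eta,t)\ge c\,\eta Z(t)\quad(t>0).
\end{equation}
Apply Lemma \ref{jensen} to $p(\cdot,x',t)$ with $w=it/R$, and integrate over $x'\in B'$. Put $M(t)=U(t)+1/\Re t$. By \eqref{growth}, the integral of $m$ over $B'$ is at most $CM(t)$ for $|t|\le T$. Since also $\Re t\le|t|^2M(t)$, we obtain
\begin{equation}\label{key}
\Big|2U(t)-V_R(t)-n\Big(\frac{\Re t}R,t\Big)\Big|\le C\frac{|t|^2}{R^2}M(t)\qquad(t\in\mathbb C_+,\ |t|\le T,\ |t|<R).
\end{equation}

\emph{Step 3: comparison of successive scales.} Let $r_j=2^{-j}T$. By Lemma \ref{poisson} with $R=\infty$, the mean $[U]_r$ is finite and nondecreasing in $r$. So the numbers $d_j=[U]_{r_j}-[U]_{r_{j+1}}$ are nonnegative and summable, and $[M]_r\le C$ for $r\le T$. For $0<\delta\le\frac18$ put
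\[
\Psi_j(\delta)=r_j\int_{-\pi/2}^{\pi/2}n(\delta\cos\theta,r_je^{i\theta})\cos\theta\,d\theta .
\]
Take $R=r_j/\delta$ and integrate \eqref{key} over two half-circles:
\[
\Psi_j(\delta)+[V_R]_{r_j}=2[U]_{r_j}+O(\delta^2),\qquad
\Psi_{j+1}(\delta/2)+[V_R]_{r_{j+1}}=2[U]_{r_{j+1}}+O(\delta^2).
\]
The four terms on the left are nonnegative, hence bounded uniformly in $j$ and $\delta$. Lemma \ref{poisson} gives $[V_R]_{r_j}\ge(1-\delta^2)[V_R]_{r_{j+1}}$. Subtracting the two identities and using \eqref{conv}, we find
\[
\Psi_j(\delta)\le\tfrac12\Psi_{j+1}(\delta)+2d_j+C\delta^2 .
\]
Since the $\Psi_j$ are bounded, iteration yields
\begin{equation}\label{Psi}
\Psi_j(\delta)\le2\bar d_j+C\delta^2,\qquad \bar d_j:=\sum_{i\ge0}2^{-i}d_{j+i},\qquad\sum_j\bar d_j<\infty .
\end{equation}

\emph{Step 4: return to real times.} Let $j\ge2$, $r=r_j$ and $R=r/\delta$. The function $G=U-W_{r,\infty}U$ is nonnegative and superharmonic in $\{|t|>r\}\cap\mathbb C_+$, and $[G]_{2r}=d_{j-1}$ by \eqref{W1}. So its infimum on the arc $\{2re^{i\theta}:|\theta|\le\pi/4\}$ is at most $Cd_{j-1}/r$. By (W) and scaling,
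\begin{equation}\label{G}
\frac1r\int_{2r}^{4r}(rG(t))^2\,dt\le Cd_{j-1}^2 .
\end{equation}
By \eqref{key} and \eqref{Psi}, on $|t|=r$ we have $2U\le V_R+f$ with $f\ge0$ and $[f]_r\le C(\bar d_j+\delta^2)$. Hence $2W_{r,R}U\le V_R+W_{r,R}f$. For $t\in[2r,4r]$, \eqref{W2} now gives
\[
2U(t)-V_R(t)\le2G(t)+2(W_{r,\infty}-W_{r,R})U(t)+W_{r,R}f(t)\le2G(t)+\frac Cr(\bar d_j+\delta^2).
\]
It also gives $M(t)\le G(t)+C/r$. Inserting both bounds into \eqref{key} and using \eqref{conv}, we obtain
\[
\delta\,rZ(t)\le C\big(e(t)+\delta^2\big),\qquad e(t):=rG(t)+\bar d_j .
\]
Here $e$ does not depend on $\delta$. Optimizing over $\delta\in(0,\frac18]$ gives $r^2Z^2\le C(e+e^2)$. By \eqref{G}, and since $d_j$ and $\bar d_j$ are bounded,
\[
\int_{2r}^{4r}tZ(t)^2\,dt\le C(d_{j-1}+\bar d_j).
\]
Summing over $j$ shows that $\int_0^TtZ^2\,dt<\infty$.

The same holds for the other coordinate directions. The zero set of a nonzero analytic function lies in countably many smooth hypersurfaces. By the area formula, $\mathcal A(t)$ is therefore at most the sum of the $N$ quantities $Z(t)$ belonging to these directions. This completes the proof.
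\end{proof}

\subsection{Adjoint states with prescribed oscillation}

Put $t_j=2^{-j}$. We consider positive sequences with
\begin{equation}\label{slow}
\sum_j\eps_j<\infty,\qquad 2^{-1/8}\le\eps_{j+1}/\eps_j\le2^{1/8}.
\end{equation}
Every nonzero summable sequence $\eps'_j\ge0$ has such a majorant, namely $\eps_j=\sum_i2^{-|i-j|/8}\eps_i'$. After a dilation we may assume that $\omega$ contains eight disjoint translates of $[-10,10]^N$.

\begin{proposition}\label{osc}
Let $\omega$ contain eight such cubes and let \eqref{slow} hold. Then there are $g\in C_c^\infty(\omega)$, axis-parallel unit cubes $\omega_j\subset\omega$ at distance at least $1$ from $\partial\omega$, and smooth functions $\Phi_j$ with the following properties. For all large $j$, on $\omega_j\times[t_j,2t_j]$,
\begin{gather}
\partial_{x_2}\Phi_j=k_j:=\frac{\sqrt{\eps_j}}{t_j},\qquad \frac{\eps_j}{9t_j^2}\le-\partial_t\Phi_j\le\frac{3\eps_j}{t_j^2},\label{phase}\\
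p\cos\Phi_j>0\quad\text{wherever}\quad|\cos\Phi_j|\ge\tfrac12 .\label{signs}
\end{gather}
\end{proposition}
\begin{proof}
We assign one of the eight cubes to each residue class of $j$ modulo $8$. Fix a class, take its cube to be $[-10,10]^N$, and put $\omega_j=(1,2)^N$. Renumber the class and discard its first terms, so that
\[
t_{j+1}=t_j/256,\qquad\tfrac12\le\eps_{j+1}/\eps_j\le2,\qquad40\sum_j\eps_j\le1 .
\]
The datum will be a sum of thin oscillating layers, each weaker than the previous one but slightly closer to $\omega_j$. Put
\[
m_j=\eps_j/t_j,\qquad\beta_j=\eps_jt_j,\qquad c_j=-40\sum_{i>j}\eps_i .
\]
Then $m_{j+1}\ge128m_j$, so $m_j\ge ct_j^{-7/8}$. Let $\psi:\mathbb R\to[0,1]$ be smooth, with $\psi=1$ on $(-\infty,7]$ and $\psi=0$ on $[8,\infty)$. Define
\[
g_j(x)=e^{-m_j}\,\psi\Big(\frac{x_1-c_j}{\eps_j}\Big)\exp\Big(-\frac{(x_1-c_j)^2}{4\beta_j}\Big)\cos\Big(\frac{x_1-c_j}{t_j}+k_jx_2\Big).
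\]
Derivatives of order $l$ are $O(t_j^{-l}e^{-m_j})$, so $\tilde g=\sum_jg_j$ is smooth and bounded. We choose $g\in C_c^\infty(\omega)$ equal on each of the eight cubes to the corresponding $\tilde g$. Now let $j$ be large, $x\in\omega_j$, $t\in[t_j,2t_j]$ and $X=x_1-c_j\in(1,3)$.

\emph{The $j$-th layer.} Completing the square gives
\[
\Gamma_t*g_j(x)=e^{-m_j-k_j^2t}\sqrt{\frac{\beta_j}{t+\beta_j}}\;e^{-X^2/4(t+\beta_j)}\,
\Re\Big(e^{ik_jx_2}\,\mathbb E\big[\psi(\Xi/\eps_j)e^{i\Xi/t_j}\big]\Big).
\]
Here $\Xi$ is Gaussian with mean $\beta_jX/(t+\beta_j)\le3\eps_j$ and variance $2\beta_jt/(t+\beta_j)\le2\beta_j$. The number $\mathbb E\,e^{i\Xi/t_j}$ has argument $\eps_jX/(t+\beta_j)$ and modulus at least $e^{-m_j}$. The cutoff changes it by at most $\mathbb P(\Xi>7\eps_j)\le e^{-4m_j}$. Moreover $k_j^2t\le2m_j$, and the square root is at least $\sqrt{\eps_j/3}\ge e^{-m_j}$. Hence
\begin{equation}\label{mainterm}
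\Gamma_t*g_j=B_j\big(\cos\Phi_j+O(e^{-3m_j})\big),\qquad
\Phi_j=\frac{\eps_jX}{t+\beta_j}+k_jx_2,\qquad B_j\ge e^{-5m_j}e^{-X^2/4t}.
\end{equation}
This $\Phi_j$ satisfies \eqref{phase}. For \eqref{signs} it suffices to show that
\begin{equation}\label{rest}
|p-\Gamma_t*g_j|\le Ce^{-6m_j}e^{-X^2/4t}.
\end{equation}
We use that $\Gamma_t$ has mass at most $e^{-d^2/4t}$ in a half-space at distance $d$ from the origin.

\emph{Earlier layers.} The sum $\sum_{i<j}g_i$ is bounded uniformly in $j$ and is supported in $\{x_1\le c_j-24\eps_j\}$. Its contribution is at most $Ce^{-(X+24\eps_j)^2/4t}\le Ce^{-6m_j}e^{-X^2/4t}$.

\emph{Later layers.} For $i>j$, the function $g_i$ is supported in $\{x_1\le c_j+D_i\}$, where
\[
D_i=c_i-c_j+8\eps_i\le40\cdot2^{i-j}\eps_i,\qquad c_j+D_i<0 .
\]
Thus $XD_i/2t\le60\cdot128^{j-i}m_i\le m_i/2$, and
\[
|\Gamma_t*g_i|\le e^{-m_i}e^{-(X-D_i)^2/4t}\le e^{-m_i/2}e^{-X^2/4t}.
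\]
Since $m_i\ge128^{i-j}m_j$, we have $\sum_{i>j}e^{-m_i/2}\le e^{-6m_j}$.

\emph{Data outside the cube.} The function $p-\Gamma_t*\tilde g$ is bounded, solves the heat equation in $[-10,10]^N$, and vanishes there at $t=0$. By the maximum principle, its modulus is at most $C\sum_{l,\pm}\operatorname{erfc}\big((10\pm x_l)/(2\sqrt t)\big)$. On $\omega_j$ this is at most $Ce^{-16/t}$. Since $X^2/4t+6m_j\le16/t$, we obtain \eqref{rest}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nodal}$(ii)$]
Let $g$ be given by Proposition \ref{osc}, let $j$ be large, and let $t\in[t_j,2t_j]$. On every line through $\omega_j$ in the direction $x_2$, the function $p(\cdot,t)$ changes sign at least $ck_j$ times. For $x\in\omega_{j-1}$, the function $p(x,\cdot)$ changes sign at least $c\eps_j/t_j$ times in $(2t_j,4t_j)$. So both $t\mathcal P(t)^2$ and $\mathcal N(t)$ are at least $c'\eps_j/t_j$, with an absolute constant $c'>0$.

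Since $\rho$ is nonincreasing and integrable, $\sum_jt_j\rho(t_j)<\infty$. It remains to choose a sequence \eqref{slow} with $c'\eps_j\ge t_j\rho(t_j)$ for large $j$.
\end{proof}

\section{Numerical approximation for $(P'')$}

\subsection{Discretization}

We use the spaces of \cite{KK} on quasi-uniform meshes, with a fixed constant $c_0>0$. The interval $(0,1)$ is divided into intervals $I_j$ of lengths $\tau_j\in[c_0\tau,\tau]$. Each simplex of the spatial triangulation has diameter at most $h$ and contains a ball of radius $c_0h$. The union $\Omega_h$ of the simplices has its boundary nodes on $\partial\Omega$, and $\Omega\setminus\Omega_h$ lies within distance $Ch^2$ of $\partial\Omega$. For a box, $\Omega_h=\Omega$. We assume no relation between $\tau$ and $h$.

Let $\mathcal V_\sigma$ consist of the functions that are constant in $s$ on each $I_j$, and continuous and piecewise linear in $x\in\Omega_h$. Let $\pi_\tau$ take means over the $I_j$. With the nodal basis $(e_i)$, extended by zero outside $\Omega_h$, define
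\[
C_hv=\sum_i\frac{(v,e_i)}{(1,e_i)}\,e_i,\qquad I_\sigma=\pi_\tau C_h .
\]
Here $C_h$ is Carstensen's operator \cite{Car}. Both $C_h$ and $\pi_\tau$ are symmetric and preserve the bounds $a$ and $b$ on $\Omega_h$. Moreover,
\begin{equation}\label{Ch}
|v-C_hv|(x)\le Ch^{-N}\int_{|z|\le2h,\ x+z\in\Omega}|v(x+z)-v(x)|\,dz\qquad(x\in\Omega_h).
\end{equation}

Let $\pi_h$ be the $L^2$-projection onto the continuous piecewise linear functions that vanish on $\partial\Omega_h$ and outside $\Omega_h$. Let $A_h$ be the Galerkin version of $A$ on this space. The discrete final state is
\[
Y_\sigma(T,v)=S_\sigma(0+)y_0+T\int_0^1S_\sigma(s)v(s)\,ds,\qquad S_\sigma(s)=\prod_{i\ge j}(I+T\tau_iA_h)^{-1}\pi_h\quad(s\in I_j).
\]
It depends only on the values of $v$ in $\Omega_h$. Problem $(P''_\sigma)$ is $(P'')$ with $Y_\sigma$ in place of $Y$ and with $v\in\mathcal V_\sigma$.

\subsection{Sharp error bounds for the control}

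For an admissible $\omega$ and $1\le q<\infty$, put
\[
E_\sigma=\inf_{v_\sigma\in\mathcal V_\sigma}\|v_*-v_\sigma\|^q_{L^q(\omega\times(0,1))}.
\]

\begin{lemma}\label{low}
Let $v_*$ be given by \eqref{bb} with $g$ from Proposition \ref{osc}. There are $j_0$ and $c_1>0$, with $c_1$ independent of $(\eps_j)$, such that for small $\sigma$
\begin{align}
E_\sigma&\ge c_1h\sum_{j_0\le j\le\log_2(1/h)}\sqrt{\eps_j},\label{lowh}\\
E_\sigma&\ge c_1t_j\qquad\text{if }\ j\ge j_0,\quad t_j^2\le c_1\eps_j\tau\quad\text{and}\quad\tau\le c_1t_j .\label{lowt}
\end{align}
\end{lemma}
\begin{proof}
Let $j$ be large, $h\le t_j$ and $t\in(t_j,2t_j)$. Let $v$ and $v_h$ be the values of $v_*$ and $v_\sigma$ at $s=1-t/T_*$, and put $e=\int_\omega|v-v_h|^q\,dx$. Let $u$ and $u_h$ be the indicator functions of $\{v=b\}$ and $\{v_h>\frac{a+b}2\}$. Then $\|u-u_h\|_{L^1(\omega)}\le Ce$.

Call a closed simplex $K$ \emph{cut} if $v_h$ takes the value $\frac{a+b}2$ on it. For a cut simplex,
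\[
\int_K\operatorname{dist}(v_h,\{a,b\})^q\,dx\ge ch^N .
\]
This is clear if $v_h$ varies by at most $(b-a)/4$ on $K$. Otherwise $|\nabla v_h|\ge(b-a)/(4h)$. Then the distance is less than $\kappa(b-a)$ only on two slabs of width at most $8\kappa h$, which fill less than half of $K$ for a small fixed $\kappa$.

So at most $Ceh^{-N}$ cut simplices meet $\omega_j$. Since $v_h$ is continuous, $u_h$ jumps only in cut simplices, on a set of area at most $Ch^{N-1}$ in each. The total variation of $u_h$ in $\omega_j$ is thus at most $Ce/h$.

Let $z$ be the vector of length $\pi/k_j$ in the direction $x_2$. The shift by $z$ reverses the sign of $\cos\Phi_j$. By \eqref{signs},
\[
c\le\int_{\omega_j\cap(\omega_j-z)}|u(x+z)-u(x)|\,dx\le Ce+\frac{Ce}{hk_j}.
\]
As $hk_j\le1$, we get $e\ge chk_j$. Integrating over $t$ and summing over $j$ gives \eqref{lowh}.

Under the conditions in \eqref{lowt}, with $c_1$ small, the time steps contained in $[t_j,2t_j]$ cover at least half of this interval. By \eqref{phase}, $\Phi_j(x,\cdot)$ decreases by at least $4\pi$ on each of them, at a speed that varies by a factor of at most $27$. By \eqref{signs}, for $x\in\omega_j$ the function $v_*(x,\cdot)$ takes each of the values $a$ and $b$ on a fixed fraction of the step. Since $v_\sigma(x,\cdot)$ is constant there, \eqref{lowt} follows.
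\end{proof}

We can now determine how well optimal controls can be approximated.

\begin{theorem}\label{main}
Let $\omega$ be admissible, let $1\le q<\infty$, and let the meshes be quasi-uniform.

$(i)$ For every optimal solution $(T_*,v_*)$ of $(P'')$,
\[
E_\sigma\le\|v_*-I_\sigma v_*\|^q_{L^q(\omega\times(0,1))}=o\big(\tau^{1/2}+h|\log h|^{1/2}\big)\qquad\text{as }\sigma\to0 .
\]

$(ii)$ Let meshes with $\sigma_n\to0$ and positive numbers $\eta_n\to0$ be given. Then there are $y_0,y_\Omega\in H_0^1(\Omega)\cap C^1(\overline\Omega)$ satisfying $(H1)$--$(H3)$ such that
\[
E_{\sigma_n}\ge\eta_n\big(\tau_n^{1/2}+h_n|\log h_n|^{1/2}\big)\qquad\text{for infinitely many }n .
\]
\end{theorem}
\begin{proof}
$(i)$ Since $|v_*-I_\sigma v_*|\le b-a$, we may take $q=1$. As $\pi_\tau$ is an $L^1$-contraction, it suffices to estimate $v_*-C_hv_*$ and $v_*-\pi_\tau v_*$. Apply Theorem \ref{nodal}$(i)$ on an admissible neighbourhood of $\overline\omega$, or on $\Omega$ if $\omega=\Omega$. By \eqref{Ch} and the Cauchy--Schwarz inequality, for $h<\delta<\min(1,T_*)$,
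\[
\|v_*-C_hv_*\|_{L^1}\le C\int_0^{T_*}\min\{1,h\mathcal P(t)\}\,dt\le C_\delta h+Ch|\log h|^{1/2}\Big(\int_0^\delta t\mathcal P^2\,dt\Big)^{1/2}.
\]
Since $\delta$ is arbitrary, this is $o(h|\log h|^{1/2})$.

Next, $v_*(x,\cdot)=\pi_\tau v_*(x,\cdot)$ on every step without a switching. Hence, for every $t\in(0,T_*)$,
\[
\|v_*-\pi_\tau v_*\|_{L^1}\le C\big(t+\tau+\tau\mathcal N(t)\big).
\]
The function $\mathcal N$ is nonincreasing and integrable, so $t\mathcal N(t)\to0$. Taking $t=\delta\tau^{1/2}$ with arbitrary $\delta>0$ gives $o(\tau^{1/2})$.

$(ii)$ We enlarge $\eta_n$ so that $\eta_n\ge\tau_n^{1/2}$, and pass to a subsequence with $\sum\eta_n<\infty$. Dilate as in Section 2.3. Let $J_n=\lfloor\log_2(1/h_n)\rfloor$, and let $j_n$ be the least index with $t_{j_n}^2\le c_1\eta_n\tau_n$. Since $\sum\eta_n<\infty$, there is a sequence \eqref{slow} such that, for all $n$,
\[
\eps_{j_n}\ge\eta_n,\qquad\eps_j\ge\eta_n/J_n\quad(1\le j\le J_n).
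\]
Proposition \ref{osc} and Lemma \ref{opt}$(ii)$ provide the data. For large $n$, \eqref{lowt} applies with $j=j_n$. Together with \eqref{lowh} it gives
\[
E_{\sigma_n}\ge c\sqrt{\eta_n}\,\big(\tau_n^{1/2}+h_n|\log h_n|^{1/2}\big).
\]
Undoing the dilation changes only $c$, and $c\sqrt{\eta_n}\ge\eta_n$ for large $n$.
\end{proof}

\subsection{Error estimate for the optimal time}

The roughness of $v_*$ does not affect the optimal time, because switchings occur only where the adjoint state vanishes. The next proof makes this precise with a difference form of Kato's inequality. The way in which $(H3)$ restores feasibility is taken from \cite{BPV}.

\begin{theorem}\label{time}
Let $(T_*,v_*)$ be optimal and let $(H1)$--$(H3)$ hold. For small $\sigma$, problem $(P''_\sigma)$ has an optimal solution $(\bar T_\sigma,\bar v_\sigma)$, and
\[
|\bar T_\sigma-T_*|\le C|\log\tau|(\tau+h^2).
\]
\end{theorem}
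\begin{proof}
Put $\kappa=|\log\tau|(\tau+h^2)$. We extend discrete controls by $v_*$ outside $\Omega_h$.

\emph{Step 1: the state equation.} The standard nonsmooth data estimate \cite[Theorem 3.2]{Tho} gives $\|e^{-tA_h}\pi_h-e^{-tA}\|\le Ch^2/t$ in the operator norm of $L^2(\Omega)$. For positive numbers $z_i$ with sum $S$ and maximum $z$,
\[
0\le\prod_i(1+z_i)^{-1}-e^{-S}\le2z/S .
\]
Indeed, this is trivial if $S\le2z$. Otherwise the product is at most $4/S^2$, and the difference is at most $zS/2$ times the product. By the spectral theorem,
\[
\|S_\sigma(s)-e^{-T(1-s)A}\|\le C\min\Big\{1,\frac{\tau+h^2}{1-s}\Big\},
\]
and therefore
\begin{equation}\label{state}
\|Y_\sigma(T,v)-Y(T,v)\|\le C\kappa ,
\end{equation}
uniformly for $v\in\mathcal U$ and for $T$ in compact subsets of $(0,\infty)$.

We also have $1-\prod_i(1+z_i)^{-1}\le\sqrt S$. Applied to the Ritz projection of $y_0$, this gives $\|Y_\sigma(T,v)-y_0\|\le C(h+\sqrt T)$ for $T\le1$. By $(H2)$, the feasible discrete times stay away from $0$.

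\emph{Step 2: the interpolated control.} We claim that $H(T_*,I_\sigma v_*)\le C\kappa$. With $g$ from Lemma \ref{opt}$(i)$ and $d=Y(T_*,v_*)-Y(T_*,I_\sigma v_*)$, we have $H(T_*,I_\sigma v_*)=(g,d)+\frac12\|d\|^2$. For $f\in L^2(\Omega)$ and $\varphi(s)=e^{-T_*(1-s)A}f$,
\begin{equation}\label{dual}
(f,d)=T_*\int_0^1\!\!\int_{\Omega_h}\varphi\,(v_*-C_hv_*)+T_*\int_0^1\!\!\int_{\Omega_h}(\varphi-\pi_\tau\varphi)\,C_hv_* .
\end{equation}
Since $\|\partial_s\varphi\|\le\|f\|/(1-s)$, the second term is $O(\tau|\log\tau|\,\|f\|)$. By the symmetry of $C_h$, \eqref{Ch} and $\int_0^1\|\nabla\varphi\|\,ds\le C\|f\|$, the first term is $O(h\|f\|)$. Hence $\|d\|^2\le C\kappa$.

For $f=g\in H_0^1(\Omega)$ the first term is smaller. Here $\int_0^1\|\varphi\|_{H^2(\Omega)}\,ds<\infty$. Extend $\varphi(s)$ to $H^2(\mathbb R^N)$, with support in a fixed ball, and write $\delta_z^2\varphi=\varphi(\cdot+z)+\varphi(\cdot-z)-2\varphi$. Pointwise,
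\[
\delta_z^2|\varphi|-(\sign\varphi)\,\delta_z^2\varphi\ge2|\varphi(\cdot-z)|\,\mathbf 1_{\{\varphi\,\varphi(\cdot-z)<0\}} .
\]
The integral of $\delta_z^2|\varphi|$ vanishes, so
\[
\int_{\{\varphi(x)\varphi(x+z)<0\}}|\varphi(x)|\,dx\le\tfrac12\|\delta_z^2\varphi\|_{L^1}\le C|z|^2\|\varphi\|_{H^2(\Omega)}.
\]
By \eqref{bb}, $v_*(x+z)\ne v_*(x)$ only on this set, up to a null set. With \eqref{Ch}, the first term of \eqref{dual} is $O(h^2)$. The claim follows.

\emph{Step 3: feasibility.} By the formula for $Y$, the derivative $\partial_TH$ is continuous on $(0,\infty)\times L^2(Q_1)$. So $(H3)$ gives $\partial_TH\le-c$ near $(T_*,v_*)$. Also $I_\sigma v_*\to v_*$ in $L^2(Q_1)$. By Step 2 and \eqref{state}, the pair $(T_*+L\kappa,I_\sigma v_*)$ is feasible for $(P''_\sigma)$ if $L$ is large and $\kappa$ is small. A discrete minimizer therefore exists, and $\bar T_\sigma\le T_*+L\kappa$.

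The bounds of Steps 1 and 2 also hold with $\min\{\kappa,(\tau+h^2)^{1/2}\}$ in place of $\kappa$. Replacing $\kappa$ by this number, we may assume that $\kappa\to0$ as $\sigma\to0$.

By \eqref{state}, every weak limit point of $(\bar T_\sigma,\bar v_\sigma)$ is feasible for $(P'')$. Its time is at most $T_*$, so it equals $(T_*,v_*)$. Since $v_*$ is bang-bang and $\bar v_\sigma\in\mathcal U$, the convergence is strong in $L^2(Q_1)$. Finally $H(\bar T_\sigma,\bar v_\sigma)\le C\kappa$, so $H(\bar T_\sigma+L\kappa,\bar v_\sigma)\le0$ for large $L$. This gives $T_*\le\bar T_\sigma+L\kappa$.
\end{proof}

With cell averages in place of $C_h$, the same proof applies to cellwise constant controls.

\subsection{Example}

\begin{example}\label{ex}
Take a sequence \eqref{slow} with $\eps_j\ge1/(j\log^2j)$ for $j\ge2$. Let $y_0$ and $y_\Omega$ be the data given by Proposition \ref{osc} and Lemma \ref{opt}$(ii)$. They satisfy $(H1)$--$(H3)$. We have $\int_0^{T_*}\mathcal P\,dt\ge c\sum_{j\ge j_0}\sqrt{\eps_j}=\infty$, and $\mathcal N(t)\to\infty$ as $t\to0$. So the optimal control has infinite total variation both in space and in time.

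Apply \eqref{lowh}, and apply \eqref{lowt} with the least $j\ge 2$ such that $t_j^2\,j\log^2j\le c_1\tau$. For all small $\sigma$ and every $v_\sigma\in\mathcal V_\sigma$ we obtain
\[
\|v_\sigma-v_*\|^q_{L^q(Q_1)}\ge c\left(\frac{\tau^{1/2}}{|\log\tau|^{1/2}\log|\log\tau|}+\frac{h|\log h|^{1/2}}{\log|\log h|}\right).
\]
The mesh assumption $(H4)$ of \cite{KK} implies $|\log\tau|\le C|\log h|$. Under it, the ratio of this lower bound to the right side of \eqref{KK} tends to infinity as $\sigma\to0$, however $\tau$ and $h$ are coupled. For the same data, Theorem \ref{time} gives $|\bar T_\sigma-T_*|\le C|\log\tau|(\tau+h^2)$.
\end{example}

\end{document}
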